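# Archiving Policies Are Permutations: The Exact Information–Recovery Tradeoff in Context Management

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose context overflows must archive blocks, and it pays later for each useful block that it moved. Xu, Li and Zhang bounded this cost in terms of the information that a dashboard supplies. They assumed one uniformly placed bulky block among identical small ones, and their necessary and sufficient rates differ by a constant factor. We determine the tradeoff exactly, at every finite size, in two larger settings: one bulky block with an arbitrary prior, and arbitrary block sizes and recovery costs with an exchangeable prior. One formula covers both. It remains a lower bound for every workspace, even if the dashboard is refreshed after each archive. For an arbitrarily correlated set of bulky blocks among unequal small ones, a convex program gives the whole curve to within $\log_2 3$ bits. For equal small blocks and any monotone loss, the error falls to $\log_2\frac{e}{e-1}\approx0.66$ bits. No polynomial-time algorithm improves this constant unless P = NP.

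## 1 Introduction

Language agents collect tool outputs until their context window is full. A lossless archive makes eviction safe, but every archived block that is needed again has to be restored. A dashboard helps the agent avoid this work by telling it something about its own blocks. We ask how much information is needed to reach a given recovery cost.

Xu, Li and Zhang [1] posed this question for $n$ blocks. One uniformly random block is bulky and expendable. The agent clears the overflow by archiving either that block or $\kappa$ of the others, which are load-bearing. Let $Z$ count the load-bearing blocks archived, assume $2\le\kappa<n/2$, and put $\nu=\log_2\frac{n-\kappa}{\kappa}$. Their main theorem says that an interface carrying $I$ bits leaves

$$\mathbb E Z\ \ge\ \kappa\Big[1-\frac{I+1}{\nu}\Big]_+ .\tag{1}$$

Reaching $\mathbb EZ\le\delta\kappa$ therefore takes at least $(1-\delta)\nu-1$ bits. Their construction uses about $\log_2\frac{n}{2\delta\kappa}$ bits, which is asymptotically larger by the factor $1/(1-\delta)$.

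Existing sharp inequalities cover parts of this problem. Fano-type results allow any prior but concern a single list size [2–4]. Guessing inequalities concern the whole ranking but use the prior only through its entropy [5, 6]. Both describe the search for one hidden item. In a workspace with varied sizes, every archive also frees part of the overflow and reveals something about the remaining blocks.

We treat an archiving policy as a rearrangement of the possible workspaces. Without a dashboard, adaptivity can change which workspace incurs which cost, but it cannot change the list of costs. Combined with the variational formula of rate–distortion theory, this reduces the lower bound to a majorization problem that has an explicit solution.

Our contributions are the following.

- **An exact tradeoff.** Theorem 1 gives a lower bound for every workspace and prior. It is attained for one bulky block under any prior, and for any sizes and costs under an exchangeable prior.
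- **Sharp rates in the setting of [1].** Corollary 1 finds the required rate up to $o(1)$ bits and identifies a term missing from (1). Corollary 2 finds, to first order, the rate that a dashboard must add to the noisy size perception modeled in [1].
- **Many bulky blocks.** Theorem 2 determines the curve to within an absolute number of bits for every prior. Theorem 3 shows that an additive error is computationally unavoidable, and that our constant for monotone losses is optimal.

## 2 Methodology

This section states the model and the results. The proofs are in Appendices A–F. Logarithms are base 2, $h$ is the binary entropy, and $[x]_+=\max\{x,0\}$. We write $[N]=\{1,\dots,N\}$, and $a(T)=\sum_{i\in T}a_i$ for a vector $a$.

### 2.1 Problem Setup

**Definition 1 (Workspace).** Let $\mathcal A$ be a finite set of block types, each with a positive size and a nonnegative recovery cost. A workspace is a random $X\in\mathcal A^n$ with a known prior and total size at least $L$. The agent archives one block at a time until the freed size reaches $L$. Its cost $Z$ is the total recovery cost of the archived blocks. We write $z(x)$ for the cost of archiving $x$ from left to right.

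In the *single-bulky instance* $\mathcal M_{n,\kappa}(p)$, with an integer $1\le\kappa<n$, block $J^\star\sim p$ has size $L$ and cost $0$. Every other block has size $L/\kappa$ and cost $1$. If $J^\star$ has position $\tau$ in the agent's order, then $Z=\min(\tau-1,\kappa)$. The instance of [1] has $p$ uniform.

**Definition 2 (Interface and rate).** Before its $t$-th archive, the agent receives an observation $Y_t$ generated from $X$ and the history $\mathcal H_t$. The history consists of a private seed independent of $X$, the earlier observations, and the indices and types of the blocks already archived. The next block is a function of $(\mathcal H_t,Y_t)$. The *rate* is

$$I=\sum_t I(X;Y_t\mid\mathcal H_t).$$

This allows a refreshed dashboard and reveals the types of archived blocks free of charge. For a single observation generated from $X$ alone, it is the rate used in [1]. A *ranking interface* is a single observation of this kind that displays an order of the blocks. The agent follows that order until the overflow clears, so ranking interfaces are admissible in the model of [1].

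The objects of study are

$$R(D)=\inf\{I:\ \mathbb EZ\le D\},\qquad \Phi(\beta)=\inf\{I+\beta\,\mathbb EZ\}\quad(\beta\ge0),$$

with infima over all interfaces and policies. Lemma 1 in Appendix A shows that

$$R(D)=\sup_{\beta\ge0}\{\Phi(\beta)-\beta D\}.\tag{2}$$

For a real-valued *loss* $f$, we define both quantities with $f(Z)$ in place of $Z$. The default loss is $f(Z)=Z$.

### 2.2 Theory: The Exact Tradeoff

**The prior splits into tiers.** A *class* is the set of all rearrangements of one vector in $\mathcal A^n$. A prior is *exchangeable* if it is constant on each class. Examples are i.i.d. blocks and any fixed collection of blocks in random order.

**Definition 3 (Tiers).** Fix $\beta\ge0$ and a class of positive probability with $N$ members. Label the members so that their prior probabilities satisfy $p_1\ge\dots\ge p_N$. Separately, sort their $N$ costs $z(x)$ as $z_1\le\dots\le z_N$, and put $w_i=2^{-\beta z_i}$. Take the least concave majorant of the points

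$$\big(w([i]),\,p([i])\big),\qquad i=0,\dots,N.$$

Its breakpoints cut $[N]$ into intervals, which we call *tiers*. Summing over the tiers of all such classes, with $0\log0=0$, define

$$\Gamma(\beta)=H(X)+\sum_T p(T)\log\frac{p(T)}{w(T)}.$$

The instance $\mathcal M_{n,\kappa}(p)$ has one class, with $N=n$ and $z_i=\min(i-1,\kappa)$. Computing $\Gamma(\beta)$ then takes one sort and one planar convex hull.

**Theorem 1 (Exact information–recovery tradeoff).** *For every workspace and prior, $\Phi\ge\Gamma$, and hence*

$$R(D)\ \ge\ \sup_{\beta\ge0}\{\Gamma(\beta)-\beta D\}.\tag{3}$$

*Both inequalities are equalities, and a ranking interface attains $R(D)$ whenever it is finite, in each of the following cases.*

*(a) The workspace is $\mathcal M_{n,\kappa}(p)$, with an arbitrary prior $p$.*

*(b) The sizes, costs and overflow are arbitrary, and the prior is exchangeable. In this case*

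$$\Gamma(\beta)=-\mathbb E\log\mathbb E\big[2^{-\beta Z_0}\,\big|\,X\big],$$

*where $Z_0$ is the cost of archiving in a uniformly random order.*

*The same statements hold for any loss $f$, with every cost replaced by its image under $f$.*

In case (a), the optimal interface at price $\beta$ keeps the tiers in their prior order and spends information only on the order inside each tier. In case (b), the cost of a random order determines the whole curve, and seeing the sizes of archived blocks gives no advantage.

**The uniform instance needs more bits than (1) shows.** Define

$$\nu_*=\log\frac{n\,(1-2^{-\nu/\kappa})}{1-2^{-\nu}}.$$

**Corollary 1 (Uniform prior).** *Let $p$ be uniform and $2\le\kappa<n/2$. Then*

$$R(D)=\sup_{\beta\ge0}\Big\{\log n-\beta D-\log\Big(\sum_{t=0}^{\kappa-1}2^{-\beta t}+(n-\kappa)2^{-\beta\kappa}\Big)\Big\}.\tag{4}$$

*We have $\nu_*>\nu$, and (1) holds with $\nu_*$ in place of $\nu$. For fixed $\delta\in(0,1)$ and $\nu\to\infty$, uniformly in $\kappa$,*

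$$R(\delta\kappa)=(1-\delta)\nu_*-h(\delta)+o(1),\qquad \nu_*=\nu+\log\min\{\kappa,\nu\}+O(1).$$

**Content perception makes the prior non-uniform.** In the content model of [1], the agent sees $W=(W_1,\dots,W_n)$. Here $W_j$ is the natural logarithm of the size of block $j$ plus independent $\mathcal N(0,\sigma^2)$ noise. Let $R_W(D)$ be the least dashboard rate when $W$ is added to the history free of charge. Put

$$s=\frac{(\ln\kappa)^2}{2\sigma^2\ln2}.$$

**Corollary 2 (Dashboard bits on top of content).** *In the setting of Corollary 1, let $s\le\nu$ and $\delta\in(0,1)$. Then*

$$R_W(\delta\kappa)\ \ge\ (1-\delta)(\nu-s)-\sqrt s-1 .$$

*For fixed $\delta$ and $\nu\to\infty$,*

$$R_W(\delta\kappa)=(1-\delta)(\nu-s)+O\big(\sqrt{\nu\log\nu}\big),$$

*and the upper bound is achieved by a dashboard that does not see $W$.*

Theorem 1 and Proposition 2 of [1] together give the lower bound $(1-\delta)\nu-2s-1$. At $s=\nu/2$ that bound is negative for every $\delta$, while the true rate is asymptotic to $(1-\delta)\nu/2$.

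### 2.3 Theory: Many Bulky Blocks

**A convex program gives the curve to within a constant.** We now allow many bulky blocks and unequal load-bearing blocks, with no symmetry in the prior.

**Definition 4 (Multi-bulky instance).** A random set $S\subseteq[n]$ has an arbitrary known law. Blocks in $S$ have size $L$ and cost $0$. A block $j\notin S$ has known size $\ell_j$ and known cost $c_j$, where $\ell([n])\ge L$. Let

$$K=\min\{c(A):\ A\subseteq[n],\ \ell(A)\ge L\}$$

be the least cost of clearing the overflow without a bulky block. The instance has *equal blocks* if $\ell_j=L/\kappa$ and $c_j=1$ for all $j$, with an integer $\kappa\le n$.

**Theorem 2 (Tradeoff for every prior on bulky sets).**

*(a) For any multi-bulky instance, let*

$$\Psi_1(\beta)=\min_\lambda\ -\mathbb E\log\min\{1,\ 2^{-\beta K}+\lambda(S)\},$$

*where $\lambda\in[0,1]^n$ satisfies $\sum_j(1-2^{-\beta c_j})\lambda_j\le1$. Then $\Psi_1\le\Phi\le\Psi_1+\log3$.*

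*(b) For equal blocks and any nondecreasing loss $f$, put $\theta_t=2^{-\beta f(t)}$ and*

$$\Psi_2(\beta)=\min_{y_1,\dots,y_\kappa}\ -\mathbb E\log\Big(\theta_\kappa+\sum_{t=1}^{\kappa}(\theta_{t-1}-\theta_t)\min\Big\{1,\sum_{u\le t}y_u(S)\Big\}\Big),$$

*where each $y_u$ is a probability vector on $[n]$. Then $\Psi_2\le\Phi\le\Psi_2+\log\frac e{e-1}$.*

*By (2), at every $D$, the quantity $\sup_{\beta\ge0}\{\Psi_i(\beta)-\beta D\}$ is a lower bound on $R(D)$ that is tight to within the same constant.*

The errors do not depend on the number of blocks, their sizes, or the correlations in $S$. Both programs are convex. Given an explicitly listed rational prior and rational $\theta_t$, the ellipsoid method computes $\Psi_2$ to any fixed accuracy in polynomial time.

**An additive error cannot be avoided.**

**Theorem 3 (Hardness).** *Consider equal-block instances with an explicitly listed rational prior and rational $2^{-\beta}$. Fix $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm always outputs an interval that contains $\Phi(\beta)$ and has length at most*

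*(a) $\log\frac e{e-1}-\varepsilon$, for the loss $f(Z)=\mathbf 1[Z\ge\kappa]$;*

*(b) $\frac14$, for the loss $f(Z)=Z$.*

Part (a) matches Theorem 2(b). Part (b) rules out an efficiently computable exact extension of Theorem 1(a) to many bulky blocks, unless P = NP.

## 3 Analysis

**How large is the change at small sizes?** Take $n=64$, $\kappa=8$ and the target $\mathbb EZ\le4$. The bounds of [1] place the required rate between $0.40$ and $3$ bits. Formula (4) gives about $1.33$ bits.

**Could a sharper list-Fano inequality close the gap?** It could not if list sizes are treated one at a time. We have $\mathbb EZ=\kappa-\sum_{m\le\kappa}\Pr[\tau\le m]$. Revealing a random $m$-set that contains $J^\star$, with probability $\alpha$, costs $\alpha\log(n/m)$ bits. So for $I\le\log(n/\kappa)$, any valid upper bound on $\Pr[\tau\le m]$ is at least $I/\log(n/m)$.

By Jensen's inequality and $\kappa!\ge(\kappa/e)^\kappa$, these bounds average at least $I/\log(en/\kappa)$. Such an argument therefore proves at most $(1-\delta)\nu+O(1)$. It misses the term $(1-\delta)\log\min\{\kappa,\nu\}$ in Corollary 1.

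**Is the entropy of the prior enough?** No. The Gibbs argument of [5, 6], applied to the truncated cost, gives $R(D)\ge R_{\rm unif}(D)-(\log n-H(p))$, where $R_{\rm unif}$ is (4). Fix $\kappa$ and let $n=m^2$. Spread half of the prior evenly over $m$ blocks and half evenly over the rest. Then $H(p)=\frac34\log n+O(1)$, so this bound is $O(1)$ at $D=3\kappa/4$.

Now take $\beta=(\log m)/\kappa$. The two groups have weights $w(T_1)\in[1,\kappa+1]$ and $w(T_2)=m-1$, so they are the tiers for large $m$. Thus $\Gamma(\beta)=\log m-O(1)$, and Theorem 1 gives $R(3\kappa/4)\ge\frac18\log n-O(1)$.

**What if no single block clears the overflow?** Theorem 1(b) still applies. For example, shuffle $k$ cost-free blocks of size $L/r$, where $r\le k$, among $n-k$ blocks of positive cost. A random order has cost zero exactly when its first $r$ blocks are cost-free. Letting $\beta\to\infty$ gives $R(0)=\log\big[\binom nr/\binom kr\big]$.

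## 4 Related Work

**Information limits of context management.** The make-room problem, the content model and the bucket interface used in Appendix D come from [1]. Other recent theory studies which queries or decisions a compacted memory can still support [7, 8]. Here the archive loses nothing, and information serves only to choose what to move.

**Fano and guessing inequalities.** Erokhin [2] and Ho and Verdú [3] found the sharp relation between conditional entropy and error probability for a given prior. Sakai [4] extended it to list decoding using majorization and Birkhoff's theorem, and is the closest precedent for Theorem 1(a). For Shannon entropy on a finite alphabet, that setting corresponds to the loss $\mathbf 1[Z\ge\kappa]$.

Following Massey [5], Béguinot and Rioul [6] obtained optimal bounds on guessing moments in terms of conditional entropy. For a single observation, formula (4) also follows from their Gibbs argument with a truncated cost. They list sharper bounds for a known non-uniform prior as an open extension. Theorem 1(a), with $\kappa=n-1$ and $f(Z)=(Z+1)^\varrho$, gives the optimal such bound for Shannon entropy.

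Pooling into intervals is a known method for optimizing over a permutahedron [9]. Lemma 2 is a combinatorial form of Kallenberg's predictable sampling theorem [10].

**Sequential information acquisition.** Lemma 1 adapts the variational formula for rate–distortion functions [11]. Steiner, Stewart and Matějka [12] reduce dynamic information acquisition to the choice of a default rule. Yueksel [13] shows that interleaving observations with exact verification saves no information. We claim no novelty for this reduction and prove only the version we need.

**Covering and ranking.** Theorem 2(a) uses the idea of memoryless randomized guessing [14]. Theorem 2(b) uses the standard $1-1/e$ rounding analysis [15], and Asadpour et al. [16] obtain that factor for ranking with coverage objectives. Theorem 3 rests on the covering gap of Feige [17], in the form given by Feige, Lovász and Tetali [18]. Cardinal, Fiorini and Joret [19] used the same gap to prove a tight additive constant of $\log e$ bits for minimum entropy set cover. Their objective is the entropy of a deterministic assignment, whereas ours is mutual information plus search cost.

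## 5 Conclusion

We determined the information needed to make room at a given recovery cost, for every prior on one bulky block and for every exchangeable workspace. In both cases a single displayed ranking is optimal. For arbitrary priors on many bulky blocks, a convex program gives the answer to within a constant number of bits, and some such error is unavoidable in polynomial time unless P = NP.

## A Technical Setup

We extend every run to $n$ steps. After the overflow clears, the remaining blocks are archived at no cost and with no further observations.

A *blind policy* $\pi$ deterministically chooses each block from the indices and types archived so far. It is defined on all such histories, including those of probability zero. Blind policies form a finite set $\Pi$ that contains the fixed orders. Let $Z(x,\pi)$ be the cost of $\pi$ on $x$. For a distribution $q$ on $\Pi$, put

$$v_q(x)=\sum_{\pi}q(\pi)\,2^{-\beta Z(x,\pi)}.$$

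The arguments in Appendices A and B apply unchanged with $f(Z)$ in place of $Z$.

**Lemma 1 (Variational formula).** *For every $\beta\ge0$,*

$$\Phi(\beta)=\min_q\,-\mathbb E\log v_q(X),$$

*and (2) holds. If for every $\beta$ some minimizer is supported on fixed orders, then a ranking interface attains each finite $R(D)$.*

*Proof.* **Step 1: the rate pays for the actions.** Take any interface and policy. Let $A_t$ be the $t$-th archived index, $F_t=X_{A_t}$ its type, and $G_t=(A_u,F_u)_{u<t}$. Both $\mathcal H_{n+1}$ and $G_{n+1}$ determine $X$. Moreover, $A_t$ is a function of $(\mathcal H_t,Y_t)$, and $F_t$ is a function of $(X,A_t)$. Two applications of the chain rule give

$$H(X)=I+\sum_tH(F_t\mid\mathcal H_t,Y_t,A_t),$$

$$H(X)=\sum_tI(X;A_t\mid G_t)+\sum_tH(F_t\mid G_t,A_t).$$

Since $\mathcal H_t$ contains $G_t$ and conditioning reduces entropy, $I\ge\sum_tI(X;A_t\mid G_t)$.

**Step 2: compare with a blind agent.** Let $q_t(a\mid g)=\Pr[A_t=a\mid G_t=g]$. On histories of probability zero, use any distribution on the unarchived blocks. Drawing one action independently for every history defines a distribution $q$ on $\Pi$. On workspace $x$, it produces the order $a$ with probability

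$$Q_x(a)=\prod_tq_t\big(a_t\mid(a_u,x_{a_u})_{u<t}\big).$$

Given $X$, the variables $G_t$ and $(A_u)_{u<t}$ determine each other. Hence, with $A=(A_1,\dots,A_n)$,

$$\sum_tI(X;A_t\mid G_t)=\mathbb E\log\frac{\Pr[A\mid X]}{Q_X(A)}.$$

Step 1 and Jensen's inequality, applied conditionally on $X$, now give

$$I+\beta\,\mathbb EZ\ \ge\ -\mathbb E\log\frac{Q_X(A)\,2^{-\beta Z}}{\Pr[A\mid X]}\ \ge\ -\mathbb E\log v_q(X).$$

**Step 3: attain the bound.** Given any $q$, let the interface display a single blind policy, which the agent then runs. Choose it with probability

$$\Pr[Y=\pi\mid X=x]=\frac{q(\pi)\,2^{-\beta Z(x,\pi)}}{v_q(x)}.$$

Then

$$I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y\mid X}\,\|\,q)=-\beta\,\mathbb EZ-\mathbb E\log v_q(X).$$

This proves the formula for $\Phi$. The minimum exists by compactness.

**Step 4: duality.** Let $\Pi'\subseteq\Pi$ support a minimizer for every $\beta$. Let $R'(D)$ be the minimum of $I(X;Y)$ over channels into $\Pi'$ with $\mathbb EZ(X,Y)\le D$. Channels into $\Pi'$ form a compact convex set, on which mutual information is continuous and convex and the cost is linear. So $R'$ is convex, nonincreasing, lower semicontinuous, and attained where finite.

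By Steps 2 and 3, $\inf_D\{R'(D)+\beta D\}=\Phi(\beta)$ for $\beta\ge0$. For $\beta<0$ this infimum is $-\infty$. Convex duality gives

$$R'(D)=\sup_{\beta\ge0}\{\Phi(\beta)-\beta D\}\le R(D)\le R'(D).$$

Taking $\Pi'=\Pi$ proves (2). Taking $\Pi'$ to be the fixed orders proves the last claim. ∎

**Lemma 2 (Policies are permutations).** *For every blind policy $\pi$ and class $\Omega$, the vector $(Z(x,\pi))_{x\in\Omega}$ is a rearrangement of $(z(x))_{x\in\Omega}$.*

*Proof.* Let $F_\pi(x)$ list the types of $x$ in the order in which $\pi$ archives them. Then $F_\pi(x)\in\Omega$ and $Z(x,\pi)=z(F_\pi(x))$. The first index chosen by $\pi$ is fixed, and each later index is determined by the earlier indices and types. So $F_\pi(x)$ determines all the indices, and hence $x$. Thus $F_\pi$ is an injection of the finite set $\Omega$ into itself, and therefore a bijection. ∎

## B Proof of Theorem 1

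The proof has three parts: (A) the lower bound, (B) equality for one bulky block, and (C) equality for exchangeable priors.

Within a class, put $\rho_i=p(T)/w(T)$ for $i$ in tier $T$. These are the slopes of a concave function, so $\rho_1\ge\dots\ge\rho_N\ge0$. On tiers of positive mass, put $v_i^*=p_i/\rho_i$. On a tier of zero mass, put $v_i^*=w_i$. Then

$$\Gamma(\beta)=-\sum_{\text{classes}}\ \sum_{i:\,p_i>0}p_i\log v_i^*.\tag{5}$$

**(A) Lower bound.** Fix $q$ and a class, and let $v_i$ be the value of $v_q$ at its $i$-th member. By Lemma 2, $v$ is a convex combination of rearrangements of $w$. Both $\rho$ and $w$ are nonincreasing, so the rearrangement inequality gives

$$\sum_i\rho_iv_i\ \le\ \sum_i\rho_iw_i\ =\ \sum_Tp(T)\ =\ \sum_ip_i.$$

Using $\ln u\le u-1$,

$$\sum_{i:\,p_i>0}p_i\ln\frac{v_i}{v_i^*}\ \le\ \sum_{i:\,p_i>0}(\rho_iv_i-p_i)\ \le\ 0.$$

Summing over classes and using (5) gives $-\mathbb E\log v_q(X)\ge\Gamma(\beta)$. Lemma 1 yields $\Phi\ge\Gamma$ and (3).

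**(B) One bulky block.** We use Rado's theorem [20]. It concerns nonincreasing vectors $a,b$ of the same length and the same sum. If every prefix sum of $a$ is at most the corresponding prefix sum of $b$, then $a$ is a convex combination of rearrangements of $b$.

Let $T=\{i_0+1,\dots,i_1\}$ be a tier with slope $\rho>0$. The majorant passes through the points indexed by $i_0$ and $i_1$, and lies on or above those between them. Therefore

$$\sum_{j=i_0+1}^{i}p_j\ \le\ \rho\sum_{j=i_0+1}^{i}w_j\qquad(i\in T),$$

with equality at $i=i_1$. On $T$, the vector $v^*=p/\rho$ is nonincreasing. By Rado's theorem it is a convex combination of rearrangements of $w$ restricted to $T$. This is also true on a tier of zero mass. Choosing the rearrangements independently across tiers writes all of $v^*$ as a convex combination of rearrangements of $w$.

In $\mathcal M_{n,\kappa}(p)$, the members of the class correspond to the values of $J^\star$. A fixed order that places block $j$ at position $i$ costs $\min(i-1,\kappa)$ when $J^\star=j$. Fixed orders therefore realize every rearrangement of $w$. So some distribution $q$ on fixed orders has $v_q=v^*$. By (5) and part (A), it is a minimizer with value $\Gamma(\beta)$. Lemma 1 completes case (a).

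**(C) Exchangeable priors.** In each class, $p_i$ is constant, so the slopes $p_i/w_i$ are nondecreasing. The points of Definition 3 then lie on or below the chord joining the first to the last. Hence there is one tier, and $v_i^*=w([N])/N$ for all $i$.

Let $q$ be uniform on fixed orders. A uniformly random order turns $x$ into a uniformly random member of its class. Therefore

$$v_q(x)=\mathbb E[2^{-\beta Z_0}\mid X=x]=\frac{w([N])}{N}.$$

Again $v_q=v^*$, and (5), part (A) and Lemma 1 complete case (b). ∎

## C Proof of Corollary 1

Theorem 1(b) gives (4). Substitute $b=\beta\kappa$, put $\gamma=1-\kappa/n$, and define

$$a(b)=\frac1n\sum_{t=0}^{\kappa-1}2^{-bt/\kappa},\qquad g(b)=-\delta b-\log\big(a(b)+\gamma2^{-b}\big).$$

Then $R(\delta\kappa)=\sup_{b\ge0}g(b)$ and $\nu_*=-\log a(\nu)$.

**Step 1: the finite bound.** The function $a$ is nonincreasing and $a(0)=\kappa/n<2^{-\nu}$. So $\nu_*>\nu$ and $a(\nu_*)\le2^{-\nu_*}$. It follows that $g(\nu_*)\ge(1-\delta)\nu_*-1$ for every $\delta\in[0,1]$. Taking $\delta=\mathbb EZ/\kappa$ proves (1) with $\nu_*$.

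**Step 2: two estimates.** For $u\ge0$ we have $\frac12\min\{1,u\}\le1-2^{-u}\le\min\{1,u\}$. Also $\nu\le\log(n/\kappa)\le\nu+1$. For $\nu\ge1$, these give

$$\nu_*=\nu+\log\min\{\kappa,\nu\}+O(1).$$

In particular, $\nu_*/\nu\to1$. We also have $\gamma\to1$.

Next, for $b>0$,

$$b\,a(b)=\frac1n\cdot\frac{b}{1-2^{-b/\kappa}}\cdot(1-2^{-b})$$

is a product of positive nondecreasing functions. Since $a$ itself is nonincreasing,

$$a(b)/a(\nu)\ \text{ lies between }1\text{ and }\nu/b.\tag{6}$$

**Step 3: the lower estimate.** Take $b=\nu_*+\log\frac{1-\delta}{\delta}$, which is positive for large $\nu$. Then $b/\nu\to1$, so (6) gives $a(b)=(1+o(1))2^{-\nu_*}$. Thus

$$a(b)+\gamma2^{-b}=(1+o(1))\,\frac{2^{-\nu_*}}{1-\delta},$$

and $g(b)=(1-\delta)\nu_*-h(\delta)+o(1)$.

**Step 4: the upper estimate.** Fix $\varepsilon>0$. The weighted AM–GM inequality says that $x+y\ge2^{h(\delta)}x^{1-\delta}y^{\delta}$ for $x,y>0$. For $b\le(1+\varepsilon)\nu$, combine it with (6) to get

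$$g(b)\le-(1-\delta)\log a(b)-h(\delta)-\delta\log\gamma\le(1-\delta)\nu_*-h(\delta)+\log(1+\varepsilon)+o(1).$$

For $b\ge(1+\varepsilon)\nu$, (6) gives $g(b)\le\nu_*+\log(b/\nu)-\delta b$. For large $\nu$, the right side decreases in $b$ on this range. Hence

$$g(b)-(1-\delta)\nu_*\le\delta\big(\nu_*-(1+\varepsilon)\nu\big)+\log(1+\varepsilon)\ \longrightarrow\ -\infty.$$

All these estimates are uniform in $\kappa$. Letting $\nu\to\infty$ and then $\varepsilon\to0$ finishes the proof. ∎

## D Proof of Corollary 2

Put $\mu=(\ln\kappa)/\sigma$ and $\xi_j=(W_j-\ln(L/\kappa))/\sigma$. Given $J^\star$, the $\xi_j$ are independent with unit variance. Their mean is $\mu$ at $J^\star$ and $0$ elsewhere. Define

$$\imath_j=(\mu\xi_j-\mu^2/2)\log e,\qquad \imath=\imath_{J^\star}.$$

Given $J^\star=j$, the density of $\xi$ relative to the standard Gaussian law is $2^{\imath_j}$. Also $\imath\sim\mathcal N(s,\,2s\log e)$.

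**Step 1: lower bound.** Take $\beta=(\nu-s)/\kappa$. Apply Theorem 1 to the posterior of $J^\star$ given $W$, and average over $W$. By (5),

$$I+\beta\,\mathbb EZ\ \ge\ -\mathbb E\log v^*_{J^\star}(W).$$

By part (B) of Appendix B, $v^*(W)$ is a convex combination of rearrangements of $w$. Hence $v_j^*=2^{s-\nu}+u_j$, where $u_j=u_j(W)\ge0$ and $\sum_ju_j\le\kappa$. Writing $\mathbb E_0$ for expectation under the standard Gaussian law,

$$\mathbb E\big[u_{J^\star}2^{-\imath}\big]=\frac1n\sum_j\mathbb E_0u_j\le\frac\kappa n\le2^{-\nu}.$$

Pointwise, we have

$$v^*_{J^\star}\le2^{s-\nu}\cdot2^{[\imath-s]_+}\cdot\big(1+2^{\nu-\imath}u_{J^\star}\big).$$

The last factor has mean at most $2$. Also $\mathbb E[\imath-s]_+=\sqrt{(s\log e)/\pi}\le\sqrt s$. Jensen's inequality gives

$$I+\beta\,\mathbb EZ\ge\nu-s-\sqrt s-1.$$

Substituting $\mathbb EZ\le\delta\kappa$ proves the lower bound.

**Step 2: the interface.** Assume $\nu\ge2/\delta$. Put

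$$t=\log\nu+2\sqrt{s\log\nu},\qquad M=\min\big\{n,\ \lceil(n/\kappa)2^{t-s}\rceil\big\},\qquad\alpha=1-\delta+\frac2\nu.$$

Split the blocks into $M$ buckets of size at most $\lceil n/M\rceil$. With probability $\alpha$, independently of everything else, display the bucket containing $J^\star$. Otherwise display a blank. The rate is at most

$$\alpha\log M\le\alpha(\nu-s+t+2)=(1-\delta)(\nu-s)+O\big(\sqrt{\nu\log\nu}\big).$$

**Step 3: its cost.** The agent archives the displayed bucket in decreasing order of $W_j$. If $M=n$, this costs nothing. Otherwise the bucket contains at most $n/M\le\kappa2^{s-t}$ other blocks. Given $\xi_{J^\star}$, the Chernoff bound with parameter $\mu$ shows that each outranks $J^\star$ with probability at most $2^{-\imath}$. So, given that a bucket is displayed, the expected cost divided by $\kappa$ is at most

$$\mathbb E\min\{1,2^{s-\imath-t}\}\le\frac1\nu+\Pr\big[s-\imath>2\sqrt{s\log\nu}\big]\le\frac2\nu.$$

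The last step is the Gaussian tail bound. A blank costs at most $\kappa$. Therefore $\mathbb EZ\le(2/\nu+1-\alpha)\kappa=\delta\kappa$. ∎

## E Proof of Theorem 2

Until the overflow clears, every archived block is load-bearing and has a known type. Each blind policy therefore has the same cost as a fixed order, namely the one it follows when $S=\varnothing$. By Lemma 1, it suffices to bound $v_q(S)$ for distributions $q$ on fixed orders.

**(A) Lower bound in (a).** For a fixed order, let $C_j$ be the sum of $c_i$ over all blocks $i$ before $j$. If the run ends at a bulky block $j$, then $Z=C_j$. Otherwise $Z\ge K$. Thus

$$2^{-\beta Z}\le2^{-\beta K}+\sum_{j\in S}2^{-\beta C_j}.$$

Telescoping along the order gives

$$\sum_j(1-2^{-\beta c_j})\,2^{-\beta C_j}=1-2^{-\beta c([n])}\le1.$$

So $\lambda_j=\mathbb E_q2^{-\beta C_j}$ is feasible, and $v_q(S)\le\min\{1,2^{-\beta K}+\lambda(S)\}$. This proves $\Phi\ge\Psi_1$.

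**(B) Upper bound in (a).** Given a feasible $\lambda$, we mix two kinds of order.

With probability $1/3$, begin with a set attaining $K$. This order has $Z\le K$ for every $S$.

With probability $2/3$, draw indices i.i.d. with probabilities $\lambda_j/\Lambda$, where $\Lambda=\lambda([n])$. List the blocks by first appearance, and append those with $\lambda_j=0$. If $\Lambda=0$, use any order.

For the second kind, suppose that $\lambda(S)>0$. Then $Z$ is at most the total cost, counting repeats, of the draws before the first draw in $S$. For this fixed $S$,

$$\mathbb E\,2^{-\beta Z}\ \ge\ \frac{\lambda(S)}\Lambda\sum_{m\ge0}\Big(\sum_{j\notin S}\frac{\lambda_j2^{-\beta c_j}}{\Lambda}\Big)^m=\frac{\lambda(S)}{\lambda(S)+\sum_{j\notin S}(1-2^{-\beta c_j})\lambda_j}\ \ge\ \frac{\lambda(S)}{1+\lambda(S)}.$$

So this expectation is at least $\frac12\min\{1,\lambda(S)\}$, a bound that also holds when $\lambda(S)=0$. The mixture therefore satisfies

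$$v_q(S)\ \ge\ \tfrac13\big(2^{-\beta K}+\min\{1,\lambda(S)\}\big)\ \ge\ \tfrac13\min\{1,\ 2^{-\beta K}+\lambda(S)\}.$$

This proves $\Phi\le\Psi_1+\log3$.

**(C) Lower bound in (b).** With equal blocks, $Z\in\{0,\dots,\kappa\}$. For $1\le t\le\kappa$, we have $Z<t$ exactly when one of the first $t$ blocks lies in $S$. Hence

$$v_q(S)=\theta_\kappa+\sum_{t=1}^\kappa(\theta_{t-1}-\theta_t)\,\Pr\nolimits_q[\text{the first }t\text{ blocks meet }S].\tag{7}$$

The coefficients are nonnegative because $f$ is nondecreasing. Let $y_u$ be the law of the $u$-th block under $q$. By the union bound, the probability in (7) is at most $\min\{1,\sum_{u\le t}y_u(S)\}$. This proves $\Phi\ge\Psi_2$.

**(D) Upper bound in (b).** Given $y_1,\dots,y_\kappa$, draw $j_u\sim y_u$ independently. List the distinct draws by first appearance, followed by the other blocks. The first $t$ positions contain $j_1,\dots,j_t$. With $m=\sum_{u\le t}y_u(S)$, they meet $S$ with probability at least

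$$1-\prod_{u\le t}(1-y_u(S))\ \ge\ 1-e^{-m}\ \ge\ (1-1/e)\min\{1,m\}.$$

Substituting in (7) proves $\Phi\le\Psi_2+\log\frac e{e-1}$. ∎

## F Proof of Theorem 3

We use the following gap theorem from [18], which builds on [17]. Fix $\eta>0$. Given a set system and an integer $\kappa$ at most the number of sets, it is NP-hard to distinguish these two cases.

- **Yes:** some $\kappa$ sets cover all points.
- **No:** for each $1\le t\le\kappa$, any $t$ sets cover at most a fraction $1-(1-1/\kappa)^t+\eta$ of the points.

We may assume that $\kappa$ exceeds any fixed constant, since bounded $\kappa$ can be handled by exhaustive search.

**Step 1: the reduction.** Create one block for each set. Draw a uniformly random point, and let $S$ consist of the blocks whose sets contain it. Use equal blocks with parameter $\kappa$.

In the No case, average (7) over $S$. For every $q$ this gives

$$\mathbb Ev_q(S)\le\theta_\kappa+\sum_{t=1}^\kappa(\theta_{t-1}-\theta_t)\big(1-(1-1/\kappa)^t+\eta\big)=:V.$$

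By Lemma 1 and Jensen's inequality, $\Phi(\beta)\ge-\log V$.

**Step 2: part (a).** Take $2^{-\beta}=\eta$, with $\eta\in(0,1)$ rational. In the Yes case, an order that starts with the cover always has $Z<\kappa$, so $\Phi(\beta)=0$. In the No case,

$$V\le1-(1-1/\kappa)^\kappa+2\eta.$$

For small $\eta$ and large $\kappa$, this gives $\Phi(\beta)>\log\frac e{e-1}-\varepsilon$. An interval of the stated length would distinguish the two cases.

**Step 3: part (b).** Take $\theta=2^{-\beta}=1-3/\kappa$, so that $\theta_t=\theta^t$. In the Yes case, start with the cover in uniformly random order. Every possible $S$ contains a block of the cover, and that block's position is uniform on $[\kappa]$. Hence

$$v_q(S)\ge\frac1\kappa\sum_{t=0}^{\kappa-1}\theta^t=\frac{1-\theta^\kappa}{3}\ge\frac{1-e^{-3}}3>0.316,$$

so $\Phi(\beta)<-\log0.316$.

In the No case,

$$V\le\eta+1-\frac3\kappa\sum_{t=1}^\kappa\theta^{t-1}(1-1/\kappa)^t.$$

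As $\kappa\to\infty$, the right side tends to

$$\eta+1-3\int_0^1e^{-4x}\,dx=\eta+\frac{1+3e^{-4}}4<\eta+0.264.$$

For $\eta=10^{-3}$ and large $\kappa$, we get $\Phi(\beta)>-\log0.265$. Since $0.316/0.265>1.19>2^{1/4}$, an interval of length $1/4$ would distinguish the two cases. ∎

## G Limitations

Outside cases (a) and (b) of Theorem 1, we claim (3) only as a lower bound. Theorem 2 assumes that any one bulky block clears the overflow. We have no explicit matching bound when the prior is not exchangeable and several blocks of unknown size must be combined. For equal blocks and the loss $f(Z)=Z$, the best polynomial-time error lies between $1/4$ and $\log\frac e{e-1}$ bits if P ≠ NP, and we do not determine it.

As in [1], the rate is mutual information, which can be much smaller than the printed length of a dashboard. The results concern optimal policies for one overflow event. We report no experiments on how closely language models approach them.
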